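# THE ORACLE PROPERTY IN HIGH-DIMENSIONAL GENERALIZED ADDITIVE PARTIAL LINEAR MODELS WITH AN UNKNOWN MONOTONE LINK AND A SPECIAL REGRESSOR

Claude

*Autonomous unpublished manuscript*

Lian and Liang (2013) proved an oracle property for sparse generalized additive partial linear models with known link and variance functions, bounded curvature, exponential error tails, and boundedly many nonzero additive functions. We dispense with these assumptions. The link may be any unknown nondecreasing function that has bounded increments and rises on a central interval. It may jump, and it may change with $n$. In exchange, one designated linear regressor must have a Lipschitz conditional density with large support. The rest of the index is estimated relative to the coefficient of that regressor and must have bounded variance on that scale. Under sparse eigenvalue, fourth-moment and minimal-signal conditions, a polynomial-time procedure selects the true model when the errors have only two moments. For boundedly many components of fixed size it allows $\log p=o(n)$. With a suitable number of knots, its rate matches a minimax lower bound for logistic models with known link and support, at every noise level and without logarithmic factors. Under further moment, design and growth conditions, the estimated linear coefficients are $\sqrt n$-asymptotically normal. Efficiency is not claimed.

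## 1. INTRODUCTION

A generalized additive partial linear model (GAPLM) expresses the mean of a response as a function of an index in which some covariates act linearly and others through smooth curves. The curves are left to the data, but the link is usually fixed in advance. In a binary choice model this amounts to knowing the distribution of the latent error, about which economic theory says little.

Wang, Liu, Liang, and Carroll (2011) studied spline estimation of the GAPLM in fixed dimension. Lian and Liang (2013) allowed exponentially many covariates and obtained selection consistency, a convergence rate, and asymptotic normality for an adaptive LASSO. Later work treats correlated responses (Wang, Xue, Qu, and Liang, 2014), structure identification (Lian, Du, Li, and Liang, 2014), and a diverging number of nonzero functions (Yang and Maiti, 2020). In all of these papers the link is known and smooth.

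Horowitz (2001) and Horowitz and Mammen (2007) estimate additive models with an unknown smooth link and a fixed number of covariates. More is known for a linear index. Rank estimators (Han, 1987) have been analyzed in increasing dimension by Fan, Han, Li, and Zhou (2020), but they require a nonconvex search. Kalai and Sastry (2009) observed that monotonicity of the link makes a gradient-type iteration move toward the truth. Related estimating equations are studied by Balabdaoui, Groeneboom, and Hendrickx (2019) and Khan, Lan, Tamer, and Yao (2021). Dai, Song, Barber, and Raskutti (2022) give a sparse version with rate $n^{-1/3}$ up to logarithms. For Gaussian covariates and binary responses, Matsumoto and Mazumdar (2025) give an algorithm that does not use the link and is optimal for logistic regression up to logarithms at all noise levels.

We prove the three conclusions of Lian and Liang for an unknown monotone link, with no smoothness or curvature condition on it and no model for the variance. The number of nonzero functions may grow polynomially. Selection and estimation need two error moments, and normality needs four. The curves are estimated at the rate determined by their own smoothness, however rough the link is. To our knowledge, no earlier result gives these conclusions for a high-dimensional additive index.

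The main price is a *special regressor*, that is, a continuous linear regressor with large support, as in Manski (1985) and Lewbel (2000). Unlike Lewbel, we never estimate its conditional density, which may depend on all the other covariates. We also impose moment conditions on additive functions of the design. Our assumptions and those of Lian and Liang are therefore not nested.

The procedure uses several known devices:

- the monotonicity argument of Kalai and Sastry (2009);
- differencing of neighboring observations (Yatchew, 1997);
- hard thresholding with a relaxed sparsity level (Jain, Tewari, and Kar, 2014), combined with medians of means as in Liu, Li, and Caramanis (2019);
- averaging of iterates (Polyak and Juditsky, 1992).

Section 2 gives the procedure and the main theorems, Section 3 gives the lower bound, and Section 4 concludes. All proofs are in the Appendix.

## 2. ESTIMATION METHODS AND ASYMPTOTICS

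We observe $n$ independent copies of $(Y,V,T)$, where $V$ is the special regressor and $T=(W_1,\dots,W_{p_1},X_1,\dots,X_{p_2})$ has $p=p_1+p_2$ entries. The model is

$$E(Y\mid V,T)=G(m_0),\qquad m_0=V+h_0(T), \tag{1}$$

$$h_0(T)=\sum_{j=1}^{p_1}\alpha_{0j}(W_j)+\sum_{j=1}^{p_2}\beta_{0j}(X_j-EX_j),\qquad E\alpha_{0j}(W_j)=0. \tag{2}$$

We call $G$ the link. A GAPLM in which $V$ has a positive coefficient takes this form once that coefficient and the intercept are absorbed into $G$. Put $\varepsilon=Y-G(m_0)$. The whole distribution, including $G$, may depend on $n$.

An *additive function* is a constant plus $\sum_{j\le p}g_j(T_j)$, with $g_j$ square integrable, and linear for $j>p_1$. Write

$$\|g\|^2=\sum_j\operatorname{Var}g_j(T_j),\qquad [g]=\max_{j\le p_1}\sup|g_j-Eg_j|.$$

Let $S$ index the nonzero components $h_{0j}$ of $h_0$. It contains $s_1\ge1$ nonparametric and $s_2$ linear components, and $s=s_1+s_2$. The Euclidean norm is $|\cdot|$.

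Let $B_1,\dots,B_K$ be the B-splines on $[0,1]$ with equally spaced knots and a fixed order exceeding the smoothness $d$ in (A2) below. Put $U_j=\sqrt K\,(B_1(W_j),\dots,B_K(W_j))^{\mathrm T}$ for $j\le p_1$ and $U_j=T_j$ otherwise. Stack these blocks into $U$, and let $h_\theta=\theta^{\mathrm T}U$. Let $\mathcal Z$ be the space of vectors each of whose spline blocks sums to zero. For a constant $\bar L$, let $\Pi$ be the Euclidean projection onto

$$\Theta=\Big\{\theta\in\mathcal Z:\ |\theta|\le\bar L,\ \ \sqrt K\max_{j\le p_1,\,l\le K}|\theta_{jl}|\le\bar L\Big\}.$$

### 2.1. Doubly Thresholded Sliced Covariance Estimator

Fix a constant $M$ and a Lipschitz weight $w:\mathbb R\to[0,1]$ that is positive on $[-2M,2M]$ and zero outside $\mathcal U=[-3M,3M]$.

One *step* starts from some $\theta\in\Theta$ and reads observations not yet used in the current run. The first $\lceil\sqrt n\rceil$ of them give a sample mean of $h_\theta$, and $h$ denotes $h_\theta$ minus this mean. A batch of $q$ further observations is sorted by the working index $m_i=V_i+h(T_i)$ and cut into slices of $k$ consecutive observations. Define

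$$\hat\Psi=\frac1{q(k-1)}\sum_{\{i,i'\}}\min\{w(m_i),w(m_{i'})\}\,(Y_i-Y_{i'})\{U(T_i)-U(T_{i'})\}, \tag{3}$$

where the sum is over unordered pairs in a common slice. This estimates $E\{w(m)\operatorname{Cov}(Y,U\mid m)\}$, which vanishes at the true index whatever the link.

We make three runs. Each starts at $\theta^0=0$, has steps $t=0,\dots,R-1$, and reads the sample once. Batch sizes are rounded down so that the required divisions are exact.

**(a) Selection.** Use $K_0$ B-splines in place of $K$. Let $\ell=\lceil24\log(pn)\rceil$ and $R=\lfloor(n/\ell)^{1/4}\rfloor$. At step $t$, split a batch of size $q_t=n/\{2(R-t)^2\}$ into $\ell$ equal parts. Compute (3) on each part with $k=2$ and the same $h$, and let $\tilde\Psi$ be the coordinatewise median. Set

$$\theta^{t+1}=\Pi H(\theta^t+\eta\tilde\Psi).$$

Here $H$ keeps the $\bar s_1$ spline blocks and the $\bar s_2$ linear coefficients of largest norm and sets the others to zero. The selected set is $\hat S=\{j:|\theta_j^R|>\lambda\}$.

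**(b) Estimation.** Keep only the covariates in $\hat S$, use $K$ B-splines, and repeat (a) with $\ell=1$ and without $H$. Put $\hat h=h_{\theta^R}$.

**(c) Inference.** Proceed as in (b), but with $R=\lceil\log^2n\rceil$ batches of common size $q\sim n/R$ and with $k\sim q^{1/3}$. Let $t_1=\lceil R^{3/4}\rceil$. Take $\hat\beta$ to be the linear part of the average of $\theta^t$ over $2t_1\le t<R$.

Let $\bar s=\bar s_1+\bar s_2$. In the following assumptions $d>0$ and $L,L'\ge1$ are fixed.

**(A1)** Each $W_j$ has a density on $[0,1]$ between $1/L$ and $L$. Also $\operatorname{Var}X_j\ge1/L$ and $E(X_j-EX_j)^4\le L$.

**(A2)** Each $\alpha_{0j}$ has Hölder norm of order $d$ at most $L$, and $\|h_0\|\le L$.

**(A3)** Every centered additive $g$ with at most $3\bar s$ components satisfies

$$L^{-1}\|g\|^2\le Eg^2\le L\|g\|^2,\qquad Eg^4\le L\|g\|^2(\|g\|^2+[g]^2),\qquad E(g^2h_0^2)\le L\|g\|^2.$$

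**(A4)** The conditional density $f(v\mid T)$ of $V$ is at most $L'$, is $L'$-Lipschitz in $v$, and is at least $1/L'$ for $|v|\le5M$.

**(A5)** $G$ is nondecreasing, $G(x+1)-G(x)\le L'$ for all $x$, and $G(M)-G(-M)\ge1/L'$. Moreover $E(\varepsilon^2\mid T)\le\sigma^2\le L'$, where $\sigma$ may depend on $n$ and may be zero.

The constants $\bar L,M,\eta$ and the levels $\bar s_1,\bar s_2$ are always chosen as in Section 2.2.

The first part of (A3) is a sparse Riesz condition, of the kind Lian and Liang use to verify their restricted eigenvalue assumption. The second part holds if the covariates can be divided into boundedly many groups of independent variables. The third follows from the first if $h_0$ is bounded. Expanding the products shows that all three hold for independent covariates. In each case the constant may need to be enlarged.

Assumption (A4) holds, for example, if $V$ is conditionally normal with bounded mean and with variance bounded above and below. These two moments may be otherwise arbitrary functions of $T$. Some such regressor is needed. Without $V$, the model $G(\alpha_1(W_1))$ does not identify $\alpha_1$ even up to scale. If $|V|\le1$ and $G(x)=1\{x>0\}$, then the values of $\alpha_1$ above one are not identified.

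Assumption (A5) covers the identity, logistic, probit and threshold links. A response whose law depends only on the index and increases stochastically with it, as in Poisson regression, can first be replaced by a bounded increasing transform.

Put $\bar N=\bar s_1K_0+\bar s_2$ and

$$\epsilon_n=\sigma\sqrt{\frac{\bar N\log(pn)}n}+\frac{\bar N\log(pn)}n+\sqrt{s_1}\,K_0^{-d}.$$

**THEOREM 1.** *Suppose that (A1)–(A5) hold, $\epsilon_n=o(\lambda)$, and $\lambda=o(\min_{j\in S}\|h_{0j}\|)$. Then $P(\hat S=S)\to1$.*

Suppose that $\bar s$ is bounded and the nonzero components have fixed size. Letting $K_0$ diverge slowly then allows any $\log p=o(n)$, whereas Lian and Liang reach the order $n^{(d+1)/(2d+1)}$ in this case. The order $n$ cannot be exceeded for binary responses. Given the covariates, a selector takes at most $2^n$ values, so it finds one active covariate among $p_2$ with average probability at most $2^n/p_2$.

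When $s$ diverges, (A2) forces the smallest component to shrink. If all components have size of order $s^{-1/2}$ and $\bar s\asymp s$, the conditions can be met whenever $s^{2+1/d}\log(pn)=o(n)$.

Now put $N=s_1K+s_2$ and $b=\sqrt{s_1}K^{-d}$.

**THEOREM 2.** *Under the conditions of Theorem 1, if $b\le1$, then*

$$\|\hat h-h_0\|^2=O_P\Big(\frac{\sigma^2N}n+\frac{N^2}{n^2}+\frac{s_1}{K^{2d}}\Big). \tag{4}$$

Let $K_*=\min\{(n/\sigma^2)^{1/(2d+1)},(n/\sqrt{s_1})^{1/(d+1)}\}$. For $K\asymp K_*$, the rate in (4) is

$$\mathcal R_n=s_1\Big(\frac{\sigma^2}n\Big)^{\frac{2d}{2d+1}}+s_1\Big(\frac{\sqrt{s_1}}n\Big)^{\frac{2d}{d+1}}+\frac{\sigma^2s_2}n+\frac{s_2^2}{n^2}. \tag{5}$$

For bounded $s_1$ and $\sigma\asymp1$, this is the rate of Lian and Liang. There is no term for estimating $G$.

Asymptotic normality requires one more assumption.

**(A6)** $E(\varepsilon^4\mid V,T)\le L'$. Each active $W_j$ has conditional density at most $L'$ given the other covariates in $S$. Centered additive functions $g,g_1$ of the covariates in $S$ satisfy
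$$E(g^2g_1^2)\le L'\|g\|^2(\|g_1\|^2+[g_1]^2).$$

The last inequality holds for independent covariates. For bounded $s$ it follows from (A1) and the density bound.

Let $\pi_0(u)=Ef(u-h_0(T)\mid T)$. Given $m_0=u$, we use the version of the law of $T$ that has density $f(u-h_0(T)\mid T)/\pi_0(u)$ with respect to its marginal law. Define the Stieltjes integral

$$J[g,g_1]=\int w(u)\pi_0(u)\operatorname{Cov}(g,g_1\mid m_0=u)\,dG(u).$$

Let $\omega$ be a nonrandom unit vector supported on the active linear coefficients, and let $\beta(g)$ denote the linear coefficients of $g$. By Lemma A.1(ii), there is a unique centered additive function $r$ of the covariates in $S$ such that $J[r,g]=\omega^{\mathrm T}\beta(g)$ for all additive $g$ on $S$. It plays the role of the projection residual of Lian and Liang. Let $b_r$ be its $\|\cdot\|$-distance from the spline model on $S$.

**THEOREM 3 (Asymptotic normality).** *Assume (A6) and the conditions of Theorem 1. Suppose that $N\log^2n=o(\sqrt n)$, $b_r\to0$, and $\sqrt n\,b(b+b_r)\to0$. Then*

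$$\sqrt n\,\omega^{\mathrm T}(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^nw(m_{0i})\,\varepsilon_i\{r(T_i)-E(r\mid m_{0i})\}+o_P(1). \tag{6}$$

*Let $v_n^2$ be the variance of one summand. If $v_n$ is bounded away from zero, then $\sqrt n\,\omega^{\mathrm T}(\hat\beta-\beta_0)/v_n\to N(0,1)$ in distribution. This is the case if $\operatorname{Var}(Y\mid V,T)$ is bounded away from zero on $\{|m_0|\le2M\}$.*

If the nonparametric components of $r$ have bounded Hölder norms of order $d$, then $b_r=O(b)$. For $d>1/2$ and $K\asymp n^{1/(2d+1)}$, the growth conditions then reduce to $s_1\log^2n=o(n^{(2d-1)/(4d+2)})$ and $s_2\log^2n=o(\sqrt n)$. On $\{\hat S=S\}$, both estimators equal those computed with $S$ known.

### 2.2. Tuning Parameters and Implementation

The tuning constants are fixed in the following order.

1. $\bar L$ is large in terms of $L$, $d$ and the spline order.
2. $M$ is large in terms of these quantities and $\bar L$. It does not depend on $L'$.
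3. $\eta>0$ is small in terms of the preceding constants, $L'$ and $w$.
4. $\bar s_1\ge C_0s_1$ and $\bar s_2\ge C_0s_2$, where $C_0$ is large in terms of all preceding constants.

No initial estimator is needed. A run consists of sorting, forming (3), and $O(n^{1/4})$ convex projections, so its cost is polynomial in $n$, $p$ and the number of knots.

## 3. MINIMAX LOWER BOUND

Let $V$ be standard normal, the $W_j$ uniform, the $X_j$ symmetric signs, and $\zeta$ standard logistic, all independent. For $0\le\sigma\le1$, let

$$Y=1\{V+h_0(T)+\sigma^2\zeta>0\}. \tag{7}$$

The link is $F(x/\sigma^2)$, where $F$ is the logistic distribution function, and it is the threshold link when $\sigma=0$. Integrating over $V$ gives $E(\varepsilon^2\mid T)\le\sigma^2$.

**THEOREM 4.** *Suppose $\mathcal R_n\le1$. Fix a centered additive $h_*$ on $S$ such that $\|h_*\|$ and the Hölder norms of its nonparametric components are at most one. Let $\mathcal H$ consist of the centered additive $h_0$ on $S$ whose nonparametric components have Hölder norms at most two and for which $\|h_0-h_*\|^2\le\mathcal R_n$. There is $c>0$, depending only on $d$, such that in model (7)*

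$$\inf_{\tilde h}\sup_{h_0\in\mathcal H}P\big(\|\tilde h-h_0\|^2\ge c\mathcal R_n\big)\ge\tfrac12,$$

*even if the estimator $\tilde h$ may use $S$, $h_*$ and the link.*

These models satisfy (A1)–(A5) with suitable constants, so (5) is the minimax rate wherever Theorem 2 applies with $K\asymp K_*$. In particular, ignorance of the link in (7) costs at most a constant factor there. The last two terms of (5) have parametric counterparts in Hsu and Mazumdar (2024). For $s_1=1$, the second term is the classical rate for estimating a smooth boundary (Korostelev and Tsybakov, 1993).

## 4. CONCLUDING REMARKS

With a special regressor and the stated design and signal conditions, the oracle property for the GAPLM does not require a known or smooth link. Several questions remain. The variance in Theorem 3 depends on $w$, and we have not constructed an efficient weight. The tuning parameters depend on bounds for the smoothness, sparsity and signal size, and the best $K$ also depends on $\sigma$. We have not justified a data-driven choice or studied finite-sample performance. Finally, we do not claim that the signal condition of Theorem 1 or the growth condition of Theorem 3 is sharp. For smooth parametric estimating equations, conditions of the latter kind can be relaxed by the jackknife (Lin, Su, Mou, Ding, and Wainwright, 2024).

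## APPENDIX

We first analyze one step, then runs (b) and (c) with $S$ known, and then the selection run. Positive constants $c,C$ depend only on the fixed constants of Section 2.

### A.1. Preliminary Results

We use the following facts about B-splines (de Boor, 2001; DeVore and Lorentz, 1993).

- They are nonnegative and sum to one.
- Each has support of length $O(1/K)$ and overlaps boundedly many neighbors.
- $\int(\sum_lz_lB_l)^2\asymp|z|^2/K$.
- A function with Hölder norm at most $L$ has a spline approximant with uniform error $O(LK^{-d})$ and coefficients $O(L)$.

Minimizing over constants in the third fact gives $\|h_z\|\asymp|z|$ for $z\in\mathcal Z$. The fourth gives $\theta_0\in\mathcal Z$, supported on $S$ and with linear part $\beta_0$, such that $a=h_0-h_{\theta_0}$ satisfies $\|a\|\le Cb$. We take $\bar L$ so large that $2\theta_0\in\Theta$ whenever $b\le1$.

The projection $\Pi$ preserves zero blocks, since setting a block to zero keeps a point in $\Theta$. Hence every iterate has at most $\bar s$ nonzero blocks.

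In a given step we condition on all observations read before its batch, so that $h$ is fixed. Call the step *regular* if $|Eh|\le1$. The centering error $Eh$ has second moment $O(n^{-1/2})$, and $R=O(n^{1/4})$. So all steps of a run are regular with probability tending to one. Expectations of quantities produced in step $t$ are taken on the event that steps $0,\dots,t$ are regular. This event is determined before batch $t$ is read.

For a regular step, write

$$m=V+h,\qquad\delta=h_0-h,\qquad\bar\delta=\delta-E\delta,\qquad\Psi[g]=E\{w(m)\operatorname{Cov}(Y,g\mid m)\}.$$

Let $\Psi$ be the vector $\Psi[U]$, and let $\hat\Psi[g]$ be (3) with $g$ in place of $U$. Since $\|\delta\|+[\delta]\le C$, (A3) gives $E\bar\delta^4\le C\|\delta\|^2$.

Let $\mathcal G=\{|h_0|\le M,\ |\delta|\le M\}$. By (A3) and Markov's inequality, we can fix $M$, independently of $L'$, so that

$$P(\mathcal G^c)\le\tfrac14,\qquad E(\bar\delta^21_{\mathcal G^c})\le\tfrac14E\bar\delta^2,\qquad E(g^21\{|h_0|>M\})\le\tfrac14Eg^2. \tag{A.1}$$

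The last bound holds for every additive $g$ with at most $3\bar s$ components, centered or not.

Put $\phi(u,T)=f(u-h(T)\mid T)$. The density of $m$ is $\pi(u)=E\phi(u,T)$. It is Lipschitz, and it is at least $3/(4L')$ on $\mathcal U$ by (A4) and (A.1). Given $m=u$, the law of $T$ has density $\phi(u,T)/\pi(u)$. Hence, for every function $\zeta\ge0$,

$$E\{\zeta(T)\mid m=u\}\le CE\zeta(T),\qquad u\in\mathcal U. \tag{A.2}$$

The same statements hold for $h=h_0$.

**LEMMA A.1.** *In a regular step, for centered additive $g$ with at most $3\bar s$ components:*

*(i) $|\Psi[g]|\le C\|g\|\|\delta\|$ and $\Psi[\delta]\ge c\|\delta\|^2$.*

*(ii) $c\|g\|^2\le J[g,g]\le C\|g\|^2$.*

*(iii) $|\Psi[g]-J[g,\delta]|\le CE(|g|\bar\delta^2)+C\|g\|\|\delta\|(\|\delta\|+|E\delta|)$.*

**Proof.** Let primes denote evaluation at an independent copy $T'$. Put $\kappa(u)=w(u)\phi(u,T)\phi(u,T')/\pi(u)$. Since $E(Y\mid m=u,T)=G(u+\delta)$,

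$$\Psi[g]=\tfrac12E\Big[(g-g')\int\{G(u+\delta)-G(u+\delta')\}\kappa(u)\,du\Big].$$

Write the increment of $G$ as a $dG$-integral and apply Fubini's theorem. This gives

$$\Psi[g]=\tfrac12E\{(g-g')(\delta-\delta')A\},\qquad A=\int_0^1\!\!\int\kappa\big(x-t\delta-(1-t)\delta'\big)\,dG(x)\,dt. \tag{A.3}$$

Likewise $J[g,g_1]=\frac12E\{(g-g')(g_1-g_1')A_0\}$, where $A_0=\int\kappa_0\,dG$ and $\kappa_0$ is $\kappa$ for $h=h_0$.

The kernels are bounded and supported on $\mathcal U$, so (A5) gives $0\le A,A_0\le C$. Suppose $T,T'\in\mathcal G$ and $|x|\le M$. Then the argument of $\kappa$ in (A.3) lies in $[-2M,2M]$, and both conditional densities are evaluated in $[-4M,4M]$. Thus $A\ge c$ on $\mathcal G\times\mathcal G$. Similarly, $A_0\ge c$ when $|h_0|,|h_0'|\le M$.

For centered $g$ and any set $\mathcal B$,

$$E\{(g-g')^21_{\mathcal B}1_{\mathcal B}'\}\ge2Eg^2-2E(g^21_{\mathcal B^c})-2P(\mathcal B^c)Eg^2. \tag{A.4}$$

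By (A.1), the right side is at least $Eg^2$ for $(g,\mathcal B)=(\bar\delta,\mathcal G)$, and also for general $g$ with $\mathcal B=\{|h_0|\le M\}$. Together with (A3) and the Cauchy–Schwarz inequality, this proves (i) and (ii).

For (iii), the function $w/\pi$, extended by zero, is bounded and Lipschitz. It differs from $w/\pi_0$ by at most $CE|\delta|$. Replacing $h$ by $h_0$ changes $\phi(u,T)$ by at most $L'|\delta|$. So for each $t$ the integrands of $A$ and $A_0$ differ by at most $C(|\delta|+|\delta'|+E|\delta|)$, and both vanish outside two intervals of length $6M$. Therefore

$$|A-A_0|\le C(|\bar\delta|+|\bar\delta'|+\|\delta\|+|E\delta|).$$

Substituting this into (A.3) gives (iii). ∎

Put $\Delta=\theta-\theta_0$, so that $\delta=a-h_\Delta$ up to a constant. Let $I$ be a set of at most $3\bar s$ blocks that contains $S$ and the support of $\theta$. Because $\Psi[1]=0$, we have $\Psi_I\in\mathcal Z$. Lemma A.1(i) yields

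$$|\Psi_I|\le C(|\Delta|+b),\qquad\Delta^{\mathrm T}\Psi=\Psi[a]-\Psi[\delta]\le-c|\Delta|^2+Cb^2.$$

Expanding the square shows that, for small fixed $\eta$, there is $\gamma\in(0,1/2)$ such that

$$|\Delta+\eta\Psi_I|\le(1-\gamma)|\Delta|+Cb. \tag{A.5}$$

Next let $\mu(u)=E(Y\mid m=u)$ and $e=Y-\mu(m)$. For centered $g$, let $\nu(u)=E(g\mid m=u)$ and $\nu_0(u)=E(g\mid m_0=u)$, and define

$$\psi[g]=w(m)\,e\,\{g-\nu(m)\},\qquad\psi_0[g]=w(m_0)\,\varepsilon\,\{g-\nu_0(m_0)\}.$$

Then $E\psi[g]=\Psi[g]$ and $E\psi_0[g]=0$. Let $K_j$ be the length of block $j$.

**LEMMA A.2.** *Consider a regular step.*

*(i) If $k=2$, then $E|\hat\Psi_j-\Psi_j|^2\le CK_j\{(\sigma^2+\|\delta\|)/q+q^{-2}\}$ for every block $j$.*

*(ii) Suppose that (A6) holds, $k\sim q^{1/3}$, and $h$ and the centered additive function $g$ are supported on $S$. Then $E\psi[g]^2\le C\|g\|^2$ and*

$$E\Big(\hat\Psi[g]-\frac1q\sum_{i=1}^q\psi_i[g]\Big)^2\le C\|g\|^2q^{-4/3}.$$

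*If also $\|g\|+[g]\le C$, then $E(\psi[g]-\psi_0[g])^2\le C(\|\delta\|+|E\delta|)^{1/2}$.*

**Proof.** We have $\mu(u)-G(0)=E[\{G(u+\delta)-G(0)\}\phi(u,T)]/\pi(u)$. On $\mathcal U$, the expression in braces is bounded by $C(1+|\delta|)$ and has total variation at most $C$. Hence $\mu$ has total variation at most $C$ on $\mathcal U$. Similarly, $\nu$ is bounded and Lipschitz on $\mathcal U$, with constants $C\|g\|$.

Put $\Lambda=G(m_0)-G(m+E\delta)$, so that $e=\varepsilon+\Lambda-E(\Lambda\mid m)$. By (A5) and the Fubini argument leading to (A.3),

$$|\Lambda|\le C(1+|\bar\delta|),\qquad E\{w(m)|\Lambda|^l\mid T\}\le C(|\bar\delta|+|\bar\delta|^l),\quad l=1,2,4. \tag{A.6}$$

Condition now on $m_1,\dots,m_q$. The slices are then fixed, and the observations remain independent. Write $w_i=w(m_i)$, $\mu_i=\mu(m_i)$, $\nu_i=\nu(m_i)$, and $w_{ii'}=\min(w_i,w_{i'})$. The last vanishes unless both indices lie in $\mathcal U$. The slices occupy disjoint intervals, so the oscillations of a function over the slices add up to at most its total variation.

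(i) Let $Z=U_j$ for a spline block and $Z=T_j-ET_j$ for a linear one. Put $\zeta=1+|Z|^2/K_j$, so that $E\zeta^2\le C$. By (A5), (A.2), (A.6), and the Cauchy–Schwarz inequality,

$$E\{w(m)e^2\zeta\}\le C(\sigma^2+\|\delta\|). \tag{A.7}$$

Split $q\hat\Psi_j$ as

$$\sum w_{ii'}(\mu_i-\mu_{i'})(Z_i-Z_{i'})+\sum w_{ii'}(e_i-e_{i'})(Z_i-Z_{i'}).$$

The first sum has conditional $L_2$ norm at most $C\sqrt{K_j}$, by Minkowski's inequality and (A.2). The second has independent terms, and its total conditional variance is at most $CK_j\sum_iw_iE(e_i^2\zeta_i\mid m_i)$.

The conditional mean of the second sum is $\sum w_{ii'}\{\chi(m_i)+\chi(m_{i'})\}$, where $\chi(u)=E(eZ\mid m=u)=\operatorname{Cov}(\Lambda,Z\mid m=u)$. On $\mathcal U$ we have $|\chi|\le C\sqrt{K_j}$. Since $w$ has bounded variation, this mean differs from $\sum_iw_i\chi(m_i)$ by at most $C\sqrt{K_j}$. Unconditionally, the last sum has independent terms with mean $\Psi_j$ and second moment at most $K_jE\{w(m)e^2\zeta\}$. Now (A.7) proves (i).

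(ii) Put $\rho=g-\nu(m)$. When $m\in\mathcal U$, we have $E(e^2\mid V,T)\le C(1+\bar\delta^2)$. By (A.2) and (A6), on $\mathcal U$,

$$E(e^2\mid m)\le C,\qquad E(\rho^2\mid m)+E(e^2\rho^2\mid m)\le C\|g\|^2.$$

This bounds $E\psi[g]^2$. Summing over ordered pairs in a common slice,

$$q\hat\Psi[g]=\frac1{k-1}\sum_{i\ne i'}w_{ii'}\Big\{e_i\rho_i-e_i\rho_{i'}+e_i(\nu_i-\nu_{i'})+\rho_i(\mu_i-\mu_{i'})+\tfrac12(\mu_i-\mu_{i'})(\nu_i-\nu_{i'})\Big\}.$$

By bounded variation, the last three terms contribute $O(k\|g\|)$ in conditional $L_2$ norm. So does replacing $w_{ii'}$ by $w_i$ in the first term. The variables $e_i\rho_{i'}$ are centered, and are uncorrelated for distinct unordered pairs, so they contribute $O(\sqrt{q/k}\,\|g\|)$. This proves the second bound.

Finally,

$$\psi[g]-\psi_0[g]=w(m)\{\Lambda-E(\Lambda\mid m)\}\rho+\varepsilon\big[\{w(m)-w(m_0)\}g-(w\nu)(m)+(w\nu_0)(m_0)\big].$$

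Here $Eg^4\le C$, and $E\{w(m)\Lambda^4\}\le C\|\delta\|$ by (A.6). So the first term has second moment at most $C\|\delta\|^{1/2}$. The functions $w\nu$ and $w\nu_0$ are bounded and Lipschitz, and they differ uniformly by at most $C(E\delta^2)^{1/2}$. The square bracket is therefore bounded by $C\min(1,|\delta|)(1+|g|)+C(E\delta^2)^{1/2}$. Hence the second term has second moment at most $C(E\delta^2)^{1/2}$. ∎

In the next two propositions, runs (b) and (c) use $S$ in place of $\hat S$, and all vectors are restricted to $S$. Write $\Delta_t=\theta^t-\theta_0$, and let $\xi_t=\hat\Psi-\Psi$ at step $t$.

**PROPOSITION A.1.** *Under (A1)–(A5) and $b\le1$, run (b) with $S$ known satisfies (4).*

**Proof.** The projection $\Pi$ does not increase the distance to $\theta_0$. By (A.5) and Lemma A.2(i), the conditional mean of $|\Delta_{t+1}|$ is at most

$$(1-\gamma)|\Delta_t|+Cb+C\sqrt{N(\sigma^2+|\Delta_t|+b)/q_t}+C\sqrt N/q_t.$$

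The inequality between arithmetic and geometric means gives

$$E|\Delta_{t+1}|\le(1-\gamma/2)E|\Delta_t|+C\big(b+\sigma\sqrt{N/q_t}+N/q_t\big).$$

Since $q_{R-i}\asymp n/i^2$,

$$E|\Delta_R|\le C(1-\gamma/2)^R+C\sum_{i\ge1}(1-\gamma/2)^{i-1}\big(b+i\sigma\sqrt{N/n}+i^2N/n\big).$$

The first term is $O(1/n)$ and the series converges. Markov's inequality and the bound $\|\hat h-h_0\|\le C(|\Delta_R|+b)$ finish the proof. ∎

**PROPOSITION A.2.** *Under (A1)–(A6) and the conditions on $N$, $b$, $b_r$ in Theorem 3, run (c) with $S$ known satisfies the conclusions of that theorem.*

**Proof.** *Step 1: a linear recursion.* Lemma A.2(ii) gives $E(z^{\mathrm T}\xi_t)^2\le C|z|^2/q$ for $z\in\mathcal Z$. Since $\xi_t\in\mathcal Z$, it follows that $E|\xi_t|^2\le CN/q$. Put $\tau_n^2=RN/n+b^2$, which is $o(n^{-1/2})$.

Note that $(1-\gamma)^{t_1}=o(1/n)$. By (A.5) and Minkowski's inequality, for $t\ge t_1$ both $\Delta_t$ and $\Delta_t+\eta\hat\Psi$ have second moment $O(\tau_n^2)$. The projection is inactive if $\sqrt K|\Delta_t+\eta\hat\Psi|\le\bar L/2$. So the probability that it acts at some $t\ge t_1$ is $O(RK\tau_n^2)+o(1)=o(1)$.

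Define the symmetric matrix $\mathbf J$ and the vector $\mathbf a$ by $z^{\mathrm T}\mathbf Jz_1=J[h_z,h_{z_1}]$ and $z^{\mathrm T}\mathbf a=J[h_z,a]$. As $J$ vanishes on constants, $\mathbf a\in\mathcal Z$ and $\mathbf J$ maps into $\mathcal Z$. On $\mathcal Z$ the eigenvalues of $\mathbf J$ lie in $[c,C]$, and inverses are taken there.

Put $y_t=\Delta_t-\mathbf J^{-1}\mathbf a$ and $\varrho_t=\Psi+\mathbf Jy_t$. With probability tending to one,

$$y_{t+1}=(\mathbf I-\eta\mathbf J)y_t+\eta(\xi_t+\varrho_t)\qquad\text{for all }t\ge t_1. \tag{A.8}$$

Let $|z|_*=|z|+\sqrt K\max_{j\le p_1,l}|z_{jl}|$, so that $\|h_z\|+[h_z]\le C|z|_*$. We have $z^{\mathrm T}\varrho_t=\Psi[h_z]-J[h_z,\delta]$. By (A6), $E(|h_z-Eh_z|\bar\delta^2)\le C|z|_*\|\delta\|^2$. Lemma A.1(iii) therefore gives, uniformly in $t\ge t_1$,

$$E|z^{\mathrm T}\varrho_t|\le C|z|_*(\tau_n^2+\tau_nn^{-1/4})=|z|_*\,o(n^{-1/2}). \tag{A.9}$$

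*Step 2: a uniform bound on the representer.* Regard $\omega$ as an element of $\mathcal Z$ with zero spline blocks, and put $z_*=\mathbf J^{-1}\omega$. We claim that

$$\sum_{i\ge0}|(\mathbf I-\eta\mathbf J)^iz_*|_*\le C. \tag{A.10}$$

For a spline block $j$, let $D_j=E(A_0U_jU_j^{\mathrm T})$. This matrix is banded. Since $c1\{|h_0|\le M\}\le E(A_0\mid T)\le C$, (A.1) shows that its eigenvalues lie in $[c,C]$. We may take $\eta$ and $\gamma$ so small that every $\mathbf I-\eta D_j$, and $\mathbf I-\eta\mathbf J$ on $\mathcal Z$, has norm at most $1-\gamma$.

By symmetry, $J[g,g_1]=E(A_0gg_1)-E(A_0gg_1')$. Take $g=U_{jl}$ and $g_1=z_j^{\mathrm T}U_j+g_{-j}$, where $g_{-j}$ is the centered sum of the other components of $h_z$. The density bound in (A6) gives

$$|(\mathbf Jz)_{jl}-(D_jz_j)_l|\le CE(U_{jl}|g_{-j}|)+CEU_{jl}\,E|g_1|\le CK^{-1/2}|z|.$$

Let $z^i=(\mathbf I-\eta\mathbf J)^i\omega$. Then $z_j^0=0$, and every entry of $z_j^{i+1}-(\mathbf I-\eta D_j)z_j^i$ is $O(K^{-1/2}(1-\gamma)^i)$.

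Each row of $(\mathbf I-\eta D_j)^i$ has $O(i+1)$ nonzero entries and Euclidean norm at most $(1-\gamma)^i$. Its absolute sum is therefore $O(\sqrt{i+1}\,(1-\gamma)^i)$. It follows that $|z^i|_*\le C(i+1)^{3/2}(1-\gamma)^i$. Since $(\mathbf I-\eta\mathbf J)^iz_*=\eta\sum_{l\ge i}z^l$, (A.10) follows.

*Step 3: averaging.* Iterate (A.8) from time $t_1$ and apply (A.9) and (A.10). This gives $z_*^{\mathrm T}y_t=O_P(q^{-1/2})$ for $t=2t_1$ and $t=R$. Equation (A.8) also gives

$$\omega^{\mathrm T}y_t=z_*^{\mathrm T}(\xi_t+\varrho_t)+\eta^{-1}z_*^{\mathrm T}(y_t-y_{t+1}).$$

On averaging, the last term telescopes to $O_P(R^{-1}q^{-1/2})=o_P(n^{-1/2})$. Hence

$$\omega^{\mathrm T}(\hat\beta-\beta_0)=z_*^{\mathrm T}\mathbf a+\frac1{R-2t_1}\sum_{t=2t_1}^{R-1}z_*^{\mathrm T}\xi_t+o_P(n^{-1/2}).$$

Let $r_K=h_{z_*}-Eh_{z_*}$. This is the $J$-projection of $r$ onto the spline model, so $\|r_K-r\|\le Cb_r$. Since $a$ has no linear part, $J[r,a]=0$. Therefore $z_*^{\mathrm T}\mathbf a=J[r_K-r,a]=O(bb_r)=o(n^{-1/2})$.

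By Lemma A.2(ii), $z_*^{\mathrm T}\xi_t$ equals the batch average of $\psi[r_K]-\Psi[r_K]$ up to an $L_2$ error $O(q^{-2/3})=o(n^{-1/2})$. By (A.10), $\|r_K\|+[r_K]\le C$. So the differences $\psi[r_K]-\Psi[r_K]-\psi_0[r_K]$, taken over successive observations, are martingale differences whose second moments are uniformly $o(1)$. Their average is $o_P(n^{-1/2})$.

The averaged batches contain $n-o(n)$ observations. Also $\psi_0[r_K]-\psi_0[r]$ is centered with variance $O(b_r^2)$. This proves (6). As $E\psi_0[r_K]^4\le C$, Lyapunov's theorem gives the normal limit when $v_n\ge c$.

Finally, $1=J[r,\omega^{\mathrm T}X]\le C\|r\|$. By (A4) and (A.4), $\operatorname{Var}(r\mid m_0=u)\ge c\|r\|^2$ for $|u|\le2M$. This proves the stated sufficient condition for $v_n\ge c$. ∎

### A.2. Proofs of Theorems 1–3

In the proof of Theorem 1, $K=K_0$. The hypotheses imply $\epsilon_n\to0$, so $b\to0$, $\ell=o(n)$, and eventually $K\le n$.

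*Medians.* Fix a regular step and a coordinate. By Markov's inequality, each of the $\ell$ independent estimates misses its target by more than twice its root mean squared error with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\ell/8}\le(pn)^{-3}$. There are at most $pn^2$ pairs of a step and a coordinate. By Lemma A.2(i), with probability tending to one, for all $t$ and $j$,

$$|\tilde\Psi_j-\Psi_j|^2\le CK_j\Big\{\frac{(\sigma^2+|\Delta_t|+b)\ell}{q_t}+\frac{\ell^2}{q_t^2}\Big\}. \tag{A.11}$$

*Thresholding.* Let $z=\theta^t+\eta\tilde\Psi$, and let $\mathcal A$ be the set of blocks kept by $H$. Put $I=\mathcal A\cup S\cup\operatorname{supp}\theta^t$. This set has at most $3\bar s$ blocks and at most $3\bar N$ coordinates.

If an active spline block is discarded, then at least $(C_0-1)s_1$ inactive spline blocks of no smaller norm are kept. The same holds for the linear coefficients with $s_2$. Thus

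$$|z_{S\setminus\mathcal A}|^2\le(C_0-1)^{-1}|z_{\mathcal A\setminus S}|^2\le(C_0-1)^{-1}|(z-\theta_0)_I|^2.$$

Since $H(z)-\theta_0=(z-\theta_0)_{\mathcal A\cup S}-z_{S\setminus\mathcal A}$, we obtain

$$|\Delta_{t+1}|\le\{1+(C_0-1)^{-1/2}\}\,|(z-\theta_0)_I|.$$

Choose $C_0$ so that $(C_0-1)^{-1/2}\le\gamma/2$. By (A.5), (A.11), and the inequality between arithmetic and geometric means,

$$|\Delta_{t+1}|\le(1-\gamma/4)|\Delta_t|+C\Big(b+\sigma\sqrt{\bar N\ell/q_t}+\bar N\ell/q_t\Big).$$

Sum as in Proposition A.1, using $(1-\gamma/4)^R\le CR^{-4}\le C\ell/n$. This gives $|\Delta_R|\le C\epsilon_n$.

For $j\notin S$ we therefore have $|\theta_j^R|\le C\epsilon_n<\lambda$ eventually. For $j\in S$ we have $|\theta_j^R|\ge c\|h_{0j}\|-C\epsilon_n>\lambda$ eventually. This proves Theorem 1.

On $\{\hat S=S\}$, runs (b) and (c) coincide with the runs of Propositions A.1 and A.2. Theorems 2 and 3 follow, and no independence between the runs is needed. ∎

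### A.3. Proof of Theorem 4

Put $m_*=V+h_*$. Consider $h_0=h_*+g$, where $g$ is centered and additive with $\|g\|=D>0$. By independence, $Eg^2=D^2$. Let $P_*$ be the logistic model with index $m_*/\tau$, where $\tau=\max(\sigma^2,D)$. We claim that the Kullback–Leibler divergence for one observation satisfies

$$\operatorname{KL}(P_{h_0},P_*)\le CD^2/\tau. \tag{A.12}$$

If $\tau=\sigma^2$, Taylor's formula shows that the divergence equals

$$\int_0^1(1-t)\,E\Big[F'\Big(\frac{m_*+(1-t)g}\tau\Big)\frac{g^2}{\tau^2}\Big]dt.$$

Integrating first over $V$ gives (A.12).

If $\tau=D$, bound the divergence by the expected negative log-likelihood of $Y$ under $P_*$. The response can disagree with the sign of $m_*$ only if $|m_*|\le|g+\sigma^2\zeta|$. Integrating over $V$ therefore gives the bound

$$Ee^{-|m_*|/\tau}+\tau^{-1}E\big(|m_*|1\{|m_*|\le|g+\sigma^2\zeta|\}\big)\le C\tau+C(D^2+\sigma^4)/\tau\le CD.$$

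This proves (A.12).

Now take $Q$ orthogonal centered additive functions, each of norm $D/\sqrt Q$, and let $g$ range over their signed sums. For $Q\ge8$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{Q/8}$ sign vectors at pairwise Hamming distance at least $Q/8$. The corresponding functions are at least $D/\sqrt2$ apart.

Under the uniform prior on them, the mutual information is at most $CnD^2/\tau$, by (A.12). By Fano's inequality, the probability of identifying the function is at most $8(CnD^2/\tau+\log2)/(Q\log2)$. This is at most $1/2$ if $Q\ge Q_0$ and

$$D^2\le c_1\max(\sigma^2Q/n,\ Q^2/n^2), \tag{A.13}$$

for absolute constants $Q_0$ and $c_1\le1$. In that case every estimator has error at least $D/3$ with probability at least $1/2$ under some member of the family.

For the nonparametric terms, note that $K_*\ge1$, and take $K=Q_0\lceil K_*\rceil$ and $Q=s_1K$. Let $\varphi\ne0$ be smooth, supported in $(0,1)$, and of integral zero. Use the functions $c_2K^{-d}\varphi(KW_j-l+1)$ for active $j$ and $1\le l\le K$. For small $c_2$, the resulting $h_0$ lie in $\mathcal H$, and $D^2\asymp c_2^2s_1K_*^{-2d}$. Since

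$$s_1K_*^{-2d}=\max(\sigma^2s_1K_*/n,\ s_1^2K_*^2/n^2),$$

condition (A.13) holds. This quantity is also the larger of the first two terms of (5).

For the linear terms, suppose $s_2\ge Q_0$. Use equal multiples of the active $X_j$, with $Q=s_2$ and equality in (A.13). This gives the last two terms of (5). If $s_2<Q_0$, these two terms are bounded by a constant times the first two. ∎
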